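\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}
\title{A Sharp Threshold for Improving on the Optimal Sliding Window Weights in Gaussian Density Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Sharp Threshold for Sliding Window Weights}
\institute{}
\maketitle

\begin{abstract}
Sliding window kernel density estimators track an evolving density by averaging estimates from the last $T$ batches of data. For Gaussian densities, Wang, Ding and Shahrampour found the deterministic weights with the least mean integrated squared error (MISE). Weights may, however, also depend on the observations. In this work, we determine how much this can gain for batches of size $n$ with a common variance. If $T=o(n^{1/4})$, nothing is gained to first order, however the mean moves, even by a rule that knows the true density and also selects the bandwidth. If $n^{1/4}\ll T\le 0.64\,n^{1/4}\log n$, every rule has MISE at least $n^{-1}\exp(-(\rho+o(1))T/n^{1/4})$ for an explicit $\rho\approx0.5205$, and slowly drifting streams attain this bound. This gives a sharp threshold at $T=n^{1/4}\log n/(4\rho)$. Below it, every rule misses the parametric rate $1/(nT)$ by a polynomial factor. Above it, a data-driven quadratic program is parametrically efficient on static streams, where deterministic weights cannot improve on $(nT)^{-4/5}$.
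\end{abstract}

\section{Introduction}
Data streams often arrive in batches whose distribution changes over time. A standard way to follow their density is to take a weighted average of the kernel estimates of recent batches. TAKDE \cite{takde} chooses the weights by minimizing an asymptotic bound on the error. For Gaussian streams, Wang, Ding and Shahrampour \cite{wds} compute the exact MISE and minimize it by a quadratic program that involves the true parameters. Their weights are optimal among deterministic weights. The attention mechanisms that motivate their study compute weights from the data, so it remains to ask how far such weights could go.

Data-dependent weights have been studied from two sides. Aggregation methods \cite{rt} nearly match the best combination of given estimators. Multi-task averaging \cite{bfm} approaches a deterministic oracle in high dimension, with minimax lower bounds over classes of problems. Such bounds do not restrict what a rule can do on a given stream. On the other side, a separate weight for each observation can reduce the order of the kernel bias \cite{ht} or give consistency at a fixed bandwidth \cite{cs}. Positively weighted kernel quadrature \cite{hol} obtains fast rates by integrating the leading eigenfunctions exactly. A sliding window has only one weight per batch, and we know of no result on how many such weights are needed for an improvement.

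In this work, we study the distance from the true density to the convex hull of the batch estimates, minimized over the bandwidth. This distance bounds the error of all weighting rules at once. We prove that the weights of \cite{wds} are unimprovable to first order for short windows, which extends the classical equivalence of integrated squared error and MISE \cite{mh} from bandwidths to weights. For longer windows the distance decays exponentially, and we find the exact exponent. Our upper bound borrows the eigenfunction matching idea of \cite{hol}. The exponent combines two known ingredients, the spectrum of the Gaussian kernel \cite{rw} and the linear separability threshold for Gaussian data \cite{candes,dkt}.

\section{Problem Formulation and Algorithm}
Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and let $Z\sim N(0,1)$. The window holds $T$ independent batches. Batch $i$ consists of $n$ independent points $x^{(i)}_j$ with density $p_i=\phi_{\gamma_i}(\cdot-\mu_i)$, and the target is $p_T$. We write
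\[
N=nT,\qquad \lambda=T/n^{1/4},\qquad
\delta_i=\min\{1,(|\mu_i-\mu_T|+|\gamma_i-\gamma_T|)/\gamma_T\}.
\]
Limits are taken as $n\to\infty$, and both $T$ and the trajectory $(\mu_i,\gamma_i)$ may depend on $n$. Fix $\Gamma\ge1$. We use two conditions.
\begin{itemize}
\item[(A)] The means are arbitrary, and $1\le\gamma_i/\gamma_T\le\Gamma$ for all $i$.
\item[(S)] The drift is slow: $\max_i\delta_i=o(n^{-1/2})$.
\end{itemize}
Every stream with constant variance satisfies (A). A static stream, in which all $p_i$ are equal, satisfies both.

\vspace{.2cm}\noindent
{\bf Sliding Window Estimator:} For $\alpha$ in the probability simplex $\Delta\subset\R^T$ and $\sigma>0$, let
\[
\hat h_{\alpha,\sigma}=\sum_{i=1}^T\alpha_i\hat p_{i,\sigma},\qquad
\hat p_{i,\sigma}=\frac1n\sum_{j=1}^n\phi_\sigma(\cdot-x^{(i)}_j),\qquad
L(\alpha,\sigma)=\|\hat h_{\alpha,\sigma}-p_T\|^2 .
\]
Unmarked norms are $L^2(\R)$ or Euclidean norms.

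\vspace{.2cm}\noindent
{\bf Two Notions of Optimal Error:} For deterministic arguments, the MISE $Q=\E L$ is \cite[Theorem 1]{wds}
\begin{equation}\label{eq:Q}
Q(\alpha,\sigma)=\Big\|\sum_i\alpha_i\,\phi_\sigma*p_i-p_T\Big\|^2+\sum_i\frac{\alpha_i^2}{2\sqrt\pi\,n}\Big(\frac1\sigma-\frac1{\sqrt{\sigma^2+\gamma_i^2}}\Big).
\end{equation}
Define
\[
M=\inf_{\sigma>0}\min_{\alpha\in\Delta}Q(\alpha,\sigma),\qquad R(\sigma)=\min_{\alpha\in\Delta}L(\alpha,\sigma),\qquad R=\inf_{\sigma>0}R(\sigma).
\]
Thus $M$ is the value of the program in \cite{wds} at the best bandwidth. The number $\E R\le M$ is the infimum of the MISE over all rules that choose $(\alpha,\sigma)$ using the data and the true densities.

\vspace{.2cm}\noindent
{\bf The Exponent:} For $t\ge0$, put
\[
m_0(t)=\Prob(Z>t),\quad m_1(t)=\E(Z-t)_+,\quad m_2(t)=\E(Z-t)_+^2=m_0(t)-tm_1(t),
\]
\begin{equation}\label{eq:rho}
s(t)=\Big(\frac{2t\,m_0(t)}{m_1(t)}\Big)^{1/4},\qquad \rho=\sqrt2\,\max_{t>0}\,s(t)\,m_0(t).
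\end{equation}
Let $t_*$ be a maximizer and $s_*=s(t_*)$. Numerically, $t_*\approx0.285$, $s_*\approx0.949$ and $\rho\approx0.5205$. The proofs use only \eqref{eq:rho}.

\vspace{.2cm}\noindent
{\bf Projection Weights:} Let $\tilde p$ be any pilot estimator of $p_T$, such as the output of a parametric tracker. Obtain $\hat\gamma$ from the sample standard deviation of batch $T$ by rounding its logarithm down to a multiple of $1/\log n$. The projection estimator is $\hat h=\hat h_{\hat\alpha,\hat\sigma}$, where
\begin{equation}\label{eq:alg}
\hat\sigma=s_*\hat\gamma\,n^{-1/4},\qquad \hat\alpha\in\arg\min_{\alpha\in\Delta}\|\hat h_{\alpha,\hat\sigma}-\tilde p\|^2 .
\end{equation}
This is a convex quadratic program, and it involves no unknown parameters.

\section{Theoretical Result: The Limit of Any Weight Sequence}
Our first theorem says when the deterministic optimum cannot be improved.

\begin{theorem}\label{th:short}
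\begin{enumerate}
\item[(a)] If $\Gamma^{-1}\le\gamma_i/\gamma_T\le\Gamma$ for all $i$, $T\le n^\Gamma$, and $n\gamma_TM/\log n\to\infty$, then $\E R/M\to1$.
\item[(b)] If (A) holds and $T=o(n^{1/4})$, then $\E R/M\to1$.
\item[(c)] If the stream is static and $T\asymp n^{1/4}$, then $\limsup\E R/M<1$.
\end{enumerate}
\end{theorem}

Part (c) shows that the range in (b) is the largest possible. Beyond that range, deterministic weights improve only polynomially in $\lambda$: under (A), inequality \eqref{eq:bias} below gives $n\gamma_TM\ge c\lambda^{-4/5}$. Our main theorem shows that the best weights improve exponentially, and it identifies the exponent.

\begin{theorem}\label{th:long}
Suppose that $\lambda\to\infty$ and $\rho\lambda\le\frac13\log n$.
\begin{enumerate}
\item[(a)] Under (A), for every fixed $\beta>\rho$,
\[
\Prob\big(n\gamma_TR\ge e^{-\beta\lambda}\big)\to1 .
\]
\item[(b)] Under (S), for every deterministic $\sigma\sim s_*\gamma_Tn^{-1/4}$,
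\[
n\gamma_T\,\E R(\sigma)\le e^{-(\rho-o(1))\lambda}.
\]
If only $\max_i\delta_i=O(n^{-1/2})$, this holds with a positive constant in place of $\rho$.
\end{enumerate}
In particular, $n\gamma_T\E R=e^{-(\rho+o(1))\lambda}$ when both (A) and (S) hold.
\end{theorem}

The exponent has the following interpretation. At bandwidth $\sigma=s(t)n^{-1/4}$ (with $\gamma_T=1$), nonnegative weights can cancel both bias and noise in about $m_0(t)T$ directions. This fraction is the separability threshold of \cite{dkt} in another parametrization. Each cancelled direction multiplies the remaining error by about $e^{-\sqrt2\sigma}$. A larger bandwidth makes each direction worth more, but its bias leaves fewer directions that can be cancelled.

The proofs are given in the Appendix. As a consequence, we obtain the window length at which the parametric rate becomes possible.

\begin{corollary}\label{cor}
Let $\tau_*=1/(4\rho)\approx0.480$, and fix $\tau>0$.
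\begin{enumerate}
\item[(a)] Suppose that (A) holds, $\tau<\tau_*$ and $T\le\tau n^{1/4}\log n$. Then for some $c>0$ and all large $n$, every rule has MISE at least $n^c/(\gamma_TN)$.
\item[(b)] Suppose that (S) holds, $\tau>\tau_*$ and $\tau n^{1/4}\log n\le T\le n^{3/10}$. Then for every pilot, the estimator \eqref{eq:alg} satisfies
\[
MISE(\hat h)^{1/2}\le MISE(\tilde p)^{1/2}+o\big((\gamma_TN)^{-1/2}\big).
\]
For a static stream and the pooled Gaussian maximum likelihood pilot, this gives the efficient parametric bound $MISE(\hat h)\le(7+o(1))/(16\sqrt\pi\,\gamma_TN)$.
\end{enumerate}
\end{corollary}

On static streams, \eqref{eq:alg} therefore beats the oracle weights of \cite{wds} by a factor of order $N^{1/5}$. Its role is to show that the lower bound is sharp. We do not claim that it improves on its pilot.

\begin{remark}
For static streams, efficiency extends to all $T>n^{3/10}$ with $T\to\infty$, even if $n$ is bounded. Merge the batches in groups of $k$, where $k$ is the least integer with $T/k\le(kn)^{3/10}$. Then $T/k\asymp(kn)^{3/10}\to\infty$, a vanishing fraction of the data is left over, and Corollary \ref{cor}(b) applies to the merged batches.
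\end{remark}

\begin{remark}
The condition $\gamma_i\ge\gamma_T$ cannot simply be dropped. If $\mu_i=\mu_T$ and $\gamma_i^2=\gamma_T^2/2$ for $i<T$, the past batches are unbiased at $\sigma^2=\gamma_T^2/2$. Then $\gamma_TM=O(1/N)$ for all $T\ge2$.
\end{remark}

\section{Conclusion}
We determined how far data-dependent weights can improve the optimal sliding window estimator of a Gaussian density. They begin to help at $T\asymp n^{1/4}$ and reach the parametric rate at $T\sim\tau_*n^{1/4}\log n$. The lower bounds hold for every motion of the mean. We have not found the limit of $\E R/M$ when $T\asymp n^{1/4}$, or the exact exponent for each fast trajectory. These questions, unequal batch sizes and Gaussian mixtures are natural future directions.

\section{Appendix: Proofs of Theorems \ref{th:short} and \ref{th:long} and Corollary \ref{cor}}
By an affine change of variables we take $\mu_T=0$ and $\gamma_T=1$, and write $p=p_T$. In all cases $\Gamma^{-1}\le\gamma_i\le\Gamma$ and $T\le n^\Gamma$, after enlarging $\Gamma$ if necessary. Positive constants $c,C$ do not depend on $n$. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$.

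\subsection{Preliminaries}
We first state five standard facts. In them, $G\in\R^{d\times T}$, $g\in\R^T$ and $h\in\R^d$ have independent standard normal entries.
\begin{enumerate}
\item[(F1)] \cite{kmt} The empirical distribution function $F_n$ of $n$ points from a continuous $F$ can be coupled with a Brownian bridge $B$ so that, for $x>0$,
\[
\Prob\big(\|\sqrt n(F_n-F)-B\circ F\|_\infty>(C\log n+x)/\sqrt n\big)\le Ce^{-cx}.
\]
\item[(F2)] \cite[Lemma 1]{lm} If a centered Gaussian element $\zeta$ has $\E\|\zeta\|^2\le v$ and covariance operator of norm at most $u$, then $|\|\zeta\|^2-\E\|\zeta\|^2|\le2\sqrt{vux}+2ux$ with probability at least $1-2e^{-x}$.
\item[(F3)] \cite{gordon} For a nonempty closed set $S$ of unit vectors, let $w(S)=\E\max_{a\in S}g^\top a$. Then $\min_{a\in S}\|Ga\|\ge\sqrt{d-1}-w(S)-x$ with probability at least $1-e^{-x^2/2}$.
\item[(F4)] \cite[eq.~(21)]{toh} For a compact convex $S\subset\R^T$ and a fixed $U\in\R^{d\times T}$,
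\[
\Prob\Big(\min_{a\in S}\|(G+U)a\|>0\Big)\le2\,\Prob\Big(\min_{a\in S}\big\{\big\|\|a\|h+Ua\big\|-g^\top a\big\}>0\Big).
\]
This is the convex Gaussian min-max theorem, with the maximum taken over the unit ball and the level decreasing to $0$.
\item[(F5)] \cite[Sect.~4.3.1]{rw} The kernel $\sqrt{p(x)}\,\phi_{\sqrt2\sigma}(x-y)\sqrt{p(y)}$ has eigenvalues $\frac{1-e^{-\theta}}{2\sqrt\pi\sigma}e^{-\theta k}$, $k\ge0$, where $\theta>0$ and $\cosh\theta=1+\sigma^2$.
\end{enumerate}

Let $W_1,\dots,W_T$ be independent white noises on $L^2(\R)$. For a Hilbert--Schmidt operator $H$, the Gaussian element $HW_i$ is defined by $\langle HW_i,f\rangle=W_i(H^*f)$. It has $\E\|HW_i\|^2=\|H\|_\HS^2$ and covariance norm $\|H\|_\op^2$. Let $\Pi_i$ be the projection orthogonal to $\sqrt{p_i}$, and set
\[
A_iv=\phi_\sigma*(\sqrt{p_i}\,\Pi_iv),\qquad A=A_T .
\]
The dependence on $\sigma$ is suppressed. For $X\sim p_i$ we have $\|A_i^*f\|^2=\mathrm{Var}\,(\phi_\sigma*f)(X)$, so $A_iW_i$ has the same covariance as $\sqrt n\,\hat p_{i,\sigma}$.

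The map $v\mapsto\phi_\sigma*(fv)$ has operator norm at most $\|f\|_\infty$ and Hilbert--Schmidt norm $\|\phi_\sigma\|\|f\|$. Also $\sqrt{p_i}-\sqrt p$ is $O(\delta_i)$ in both $L^2$ and $L^\infty$. Hence
\begin{equation}\label{eq:ops}
\|A_i\|_\op\le C,\qquad\|A_i-A\|_\op\le C\delta_i,\qquad\|A_i-A\|_\HS^2\le C\delta_i^2/\sigma .
\end{equation}
The operator $A^*A$ is the compression of the kernel in (F5) to a hyperplane. By interlacing, its eigenvalues $\nu_1\ge\nu_2\ge\cdots$ satisfy, for $\sigma\le1$,
\begin{equation}\label{eq:eig}
\nu_d\ge ce^{-\theta d},\qquad\nu_{d+1}\le Ce^{-\theta d},\qquad\sum_{k>d}\nu_k\le e^{-\theta d}/\sigma .
\end{equation}
Here $\theta\le\sqrt2\sigma$, and $\theta\sim\sqrt2\sigma$ as $\sigma\to0$.

Convolution with a density contracts $L^2$. So for $\sigma\le\bar\sigma$,
\begin{equation}\label{eq:smooth}
\big\|\hat h_{\alpha,\bar\sigma}-\phi_{(1+\bar\sigma^2-\sigma^2)^{1/2}}\big\|\le\sqrt{L(\alpha,\sigma)},\qquad
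\sqrt{L(\alpha,\bar\sigma)}\le\sqrt{L(\alpha,\sigma)}+C(\bar\sigma^2-\sigma^2).
\end{equation}
Finally, under (A),
\[
\langle p,\,p-\phi_\sigma*p_i\rangle=\phi_{\sqrt2}(0)-\phi_{(1+\gamma_i^2+\sigma^2)^{1/2}}(\mu_i)\ge c\big(\min(\sigma^2,1)+\delta_i^2\big).
\]
Average this with weights $\alpha_i$ and apply Cauchy--Schwarz. The variance term of \eqref{eq:Q} is at least $c\|\alpha\|^2/(n\sigma)$ for $\sigma\le1/2$, so for all $\sigma$,
\begin{equation}\label{eq:bias}
Q(\alpha,\sigma)\ge c\Big(\min(\sigma^4,1)+\Big(\sum_i\alpha_i\delta_i^2\Big)^2+\frac{\|\alpha\|^2}{n\sigma}\Big).
\end{equation}
Since $\|\alpha\|^2\ge1/T$, this gives $M\ge cN^{-4/5}$ under (A).

\begin{lemma}\label{le:couple}
The data and the $W_i$ can be coupled so that w.o.p., for all $i$ and all $\sigma>0$,
\[
\|\sqrt n(\hat p_{i,\sigma}-\phi_\sigma*p_i)-A_iW_i\|\le(\log n)^2/(\sigma\sqrt n).
\]
\end{lemma}
\begin{proof}
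Apply (F1) independently to each batch, with $x=(\log n)^{5/4}$. Let $F_i$ be the distribution function of $p_i$, and let $D_i$ be the coupling error. On an enlarged space we can write $B_i(F_i(y))=W_i(\Pi_i(\sqrt{p_i}\,1_{(-\infty,y]}))$.

On $|y-\mu_i|\le\gamma_i\log n$, the $L^2$ norm of $D_i$ is w.o.p.\ at most $C(\log n)^{7/4}/\sqrt n$. On the complement, its expected square is at most the integral of $4F_i(1-F_i)$, which is $O(e^{-(\log n)^2/2})$. Markov's inequality and a union bound give $\max_i\|D_i\|\le(\log n)^2/\sqrt n$ w.o.p. The function in the lemma is $\phi_\sigma'*D_i$, and $\|\phi_\sigma'\|_1\le1/\sigma$. \qed
\end{proof}

The next lemma is the usual restricted isometry argument.

\begin{lemma}\label{le:gram}
Let $\zeta_1,\dots,\zeta_T$ be independent and satisfy the assumptions of (F2). Let $1\le k\le T$ and $x\ge14k\log(eT/k)$. With probability at least $1-2e^{-x/2}$, for all $a\in\R^T$,
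\[
\Big|\,\Big\|\sum_ia_i\zeta_i\Big\|^2-\sum_ia_i^2\,\E\|\zeta_i\|^2\Big|\le8\big(\sqrt{vux}+ux\big)\big(\|a\|^2+\|a\|_1^2/k\big).
\]
\end{lemma}
\begin{proof}
The left side is $|a^\top Ha|$ for a random symmetric matrix $H$. For each union of two $k$-element sets of coordinates, take a $1/4$-net of its unit sphere. There are at most $(9eT/k)^{2k}\le e^{x/2}$ net points in total. Applying (F2) at each point shows that, with the stated probability, all the corresponding principal submatrices of $H$ have norm at most $4(\sqrt{vux}+ux)$. Split $a$ into blocks $a^{(j)}$ of $k$ coordinates, in decreasing order of magnitude. Then $\sum_j\|a^{(j)}\|\le\|a\|+\|a\|_1/\sqrt k$, and expanding $a^\top Ha$ over pairs of blocks gives the claim. \qed
\end{proof}

\begin{lemma}\label{le:unif}
For each $\varepsilon\in(0,1)$ there are $c_1,C>0$ such that, with probability tending to one, for all $\alpha\in\Delta$ and $\sigma\ge n^{-1/3}$,
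\[
nL(\alpha,\sigma)\ge(1-\varepsilon)\,nQ(\alpha,\sigma)-C\ell_\sigma .
\]
Here $\ell_\sigma=\log(e+\sigma T)$ if $\sigma\le\sigma_1:=c_1/\log n$, and $\ell_\sigma=\log n$ otherwise.
\end{lemma}
\begin{proof}
Put
\[
b=\sqrt n\Big(\sum_i\alpha_i\phi_\sigma*p_i-p\Big),\qquad\xi=\sum_i\alpha_iA_iW_i,\qquad V=\sum_i\alpha_i^2\|A_i\|_\HS^2 ,
\]
so that $nQ=\|b\|^2+V$. First fix $\sigma\in[n^{-1/3},\sigma_1]$. In this range $V\asymp\|\alpha\|^2/\sigma$.

Let $\eta$ be a small constant and $x=\eta^2/\sigma$. Choose $c_1$ so small that $x\ge14\log(eT)+6\log n$. Let $k\le T$ be the largest integer with $14k\log(eT/k)\le x$. If $k=T$, then $1/k\le\|\alpha\|^2$. Otherwise $y=x/k$ satisfies $y\le28\log(eyT/x)$, so $y\le C\log(e+T/x)$ and $1/(\sigma k)\le C_\eta\ell_\sigma$.

Let $P$ be the projection onto Fourier frequencies $|\omega|\le\eta/\sigma$. Then $\E\|PA_iW_i\|^2\le\|P\phi_\sigma\|^2\le\eta/\sigma$. Apply Lemma \ref{le:gram} to $A_iW_i$ and to $PA_iW_i$, with $v=1/\sigma$ and $u=C$. With probability at least $1-4n^{-3}$, for all $\alpha\in\Delta$,
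\begin{equation}\label{eq:two}
\big|\|\xi\|^2-V\big|+\|P\xi\|^2\le C\eta V+C_\eta\ell_\sigma ,
\end{equation}
where $C$ does not depend on $\eta$.

The Fourier transform of $b$ is bounded by $2\sqrt n\,e^{-\omega^2/(2\Gamma^2)}$, and $\eta/\sigma\ge\eta\log n/c_1$. Hence $\|b-Pb\|$ is smaller than every power of $n$, while $\|\xi\|^2=O(n^{1/3})$ by \eqref{eq:two}. It follows that
\[
2|\langle b,\xi\rangle|\le\sqrt\eta\,\|b\|^2+\|P\xi\|^2/\sqrt\eta+o(1),
\]
and so $\|b+\xi\|^2\ge(1-C\sqrt\eta)\,nQ-C_\eta\ell_\sigma$.

Take a union bound over a grid of mesh at most $n^{-2}$ in $[n^{-1/3},\sigma_1]$, containing $\sigma_1$ and having $O(n^2)$ points. By Lemma \ref{le:couple}, $\sqrt{nL}=\|b+\xi\|+o(1)$ uniformly. Since $\|\partial_\sigma\phi_\sigma\|=C\sigma^{-3/2}$, moving $\sigma$ to the grid changes $\sqrt{nL}$ and $\sqrt{nQ}$ by $o(1)$. Choosing $\eta$ small proves the claim for $\sigma\le\sigma_1$.

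Now let $\sigma>\sigma_1$. The quantity $\sqrt n\|\hat p_{i,\sigma}-\phi_\sigma*p_i\|$ is nonincreasing in $\sigma$. At $\sigma_1$ it is $O(\sqrt{\log n})$ for all $i$, by \eqref{eq:two} and Lemma \ref{le:couple}. Thus $\sqrt{nL}\ge\|b\|-O(\sqrt{\log n})$. As $V\le1/\sigma_1=O(\log n)$, the claim follows. \qed
\end{proof}

\subsection{Proof of Theorem \ref{th:short}}
In (a) and (b) we have $nM\to\infty$, and we claim that $\ell_\sigma=o(nQ)$ uniformly. In (a) this holds because $\ell_\sigma\le C\log n$. In (b), inequality \eqref{eq:bias} gives $\sigma T\le\sigma n^{1/4}\le C(nQ)^{1/4}$ for $\sigma\le\sigma_1$, and $nQ\ge cn/(\log n)^4$ for $\sigma>\sigma_1$. So $\ell_\sigma\le C\log(e+nQ)$, which proves the claim.

Lemma \ref{le:unif} now gives $L\ge(1-2\varepsilon)M$ for all $\alpha$ and all $\sigma\ge n^{-1/3}$, with probability tending to one. By \eqref{eq:smooth}, smaller bandwidths lower $\sqrt L$ by at most $Cn^{-2/3}=o(\sqrt M)$. Together with $\E R\le M$, this proves (a) and (b).

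In (c), $M$ is attained by uniform weights. By \eqref{eq:Q} and \eqref{eq:bias}, $nM\asymp1$ and the optimal bandwidth is $\sigma\asymp n^{-1/4}$. The function $b=\sqrt n(\phi_\sigma*p-p)$ equals $\frac12\sqrt n\sigma^2p''+o(1)$ in $L^2$, so $\|A^*b\|\asymp1$. Put $v=A^*b/\|A^*b\|$ and $z_i=W_i(v)$. Take $\alpha_i$ proportional to $1-\varepsilon\,\mathrm{sign}(z_i)$. Then $\bar z=\sum_i\alpha_iz_i\to-\varepsilon\sqrt{2/\pi}$ and $T\|\alpha\|^2\to1+\varepsilon^2$ in mean square. Conditioning on the $z_i$ gives
\[
\E\Big\|b+\sum_i\alpha_iAW_i\Big\|^2\le\E\|b+\bar zAv\|^2+\E\|\alpha\|^2\|A\|_\HS^2\le nM-c\varepsilon+C\varepsilon^2+o(1).
\]
Choose $\varepsilon$ small and apply Lemma \ref{le:couple}. Its exceptional event is negligible, because $L(\alpha,\sigma)\le C(1+1/\sigma)$ always. \qed

\subsection{Proof of Theorem \ref{th:long}(a)}
We may assume $\beta<1.1\rho$. Then $r=e^{-\beta\lambda/2}$ satisfies $n^{-11/60}\le r\to0$. Fix $\rho<\rho_1<\rho_2<\beta$ and a small $\varepsilon>0$. We work on the events of Lemma \ref{le:couple} and of Lemma \ref{le:unif} with parameter $1/2$. Suppose that some $(\alpha,\sigma)$ has $nL(\alpha,\sigma)\le r^2$. We derive a contradiction outside an event of vanishing probability.

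\vspace{.2cm}\noindent
{\bf Step 1: Reduction to a Common Noise Operator.} Let $\bar s^2$ be the least positive multiple of $\varepsilon$ with $\bar\sigma:=\bar sn^{-1/4}\ge\sigma$. By \eqref{eq:smooth}, $nL(\alpha,\bar\sigma)\le C$. Lemma \ref{le:unif} then gives $nQ(\alpha,\bar\sigma)\le C\log n$, and \eqref{eq:bias} yields
\begin{equation}\label{eq:apriori}
\bar s^2\le C\sqrt{\log n},\qquad\sum_i\alpha_i\delta_i^2\le n^{-1/2+o(1)},\qquad\|\alpha\|\le n^{-1/8+o(1)} .
\end{equation}
So only $O(\sqrt{\log n})$ values of $\bar s$ can occur. Every event used below holds w.o.p.\ for each of these values, uniformly in $\alpha$. We may therefore treat $\bar s$ as deterministic. All operators are now taken at bandwidth $\bar\sigma$.

Apply Lemma \ref{le:gram} to $\zeta_i=(A_i-A)W_i/\delta_i$ (zero if $\delta_i=0$), with $k=T$ and $x=14T$. By \eqref{eq:ops}, \eqref{eq:apriori} and $1/\bar\sigma\le CT$,
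\[
\Big\|\sum_i\alpha_i(A_i-A)W_i\Big\|^2\le CT\sum_i\alpha_i^2\delta_i^2\le CT\|\alpha\|\sum_i\alpha_i\delta_i^2\le n^{-3/8+o(1)}=o(r^2).
\]
The error in Lemma \ref{le:couple} is at most $n^{-1/4+o(1)}=o(r)$. The first inequality of \eqref{eq:smooth} thus gives
\begin{equation}\label{eq:key}
\Big\|\sum_i\alpha_iAW_i+b\Big\|\le2r,\qquad b=\sqrt n\Big(\sum_i\alpha_i\phi_{\bar\sigma}*p_i-\phi_{(1+\bar\sigma^2-\sigma^2)^{1/2}}\Big).
\end{equation}

\vspace{.2cm}\noindent
{\bf Step 2: The Bias Confines the Weights to a Cone.} Let $f(x)=e^{-x^2/(2D)}$ for a large constant $D$. Its integral against $N(\mu,v)$ is at most $\psi(v)=(1+v/D)^{-1/2}$, with equality at $\mu=0$. Since $\gamma_i\ge1$,
\[
-\langle f,b\rangle\ge\sqrt n\big(\psi(1+\bar\sigma^2-\sigma^2)-\psi(1+\bar\sigma^2)\big)=(1+o(1))\sqrt n\,\sigma^2|\psi'(1)| .
\]
Moreover $\|A^*f\|^2\to\mathrm{Var}f(Z)$. As $D\to\infty$, we have $|\psi'(1)|\sim1/(2D)$ and $\mathrm{Var}f(Z)\sim1/(2D^2)$. Fix $D$ so that $|\psi'(1)|/\sqrt{\mathrm{Var}f(Z)}>(1-\varepsilon)/\sqrt2$.

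The variables $z_i=W_i(A^*f)/\|A^*f\|$ are independent standard normals. Pair \eqref{eq:key} with $f$ and use $\sqrt n\sigma^2\ge\bar s^2-\varepsilon$. For large $n$, this gives
\begin{equation}\label{eq:cone}
\sum_i\alpha_iz_i\ge\kappa:=(1-\varepsilon)(\bar s^2-2\varepsilon)/\sqrt2 .
\end{equation}
Hence $\alpha/\|\alpha\|$ lies in $S=\{a\in\R_+^T:\|a\|=1,\ \sum_ia_i(z_i-\kappa)\ge0\}$.

\vspace{.2cm}\noindent
{\bf Step 3: The Width of the Cone.} We claim that, w.o.p.\ over $z$,
\begin{equation}\label{eq:width}
w(S)\le\big(\rho_1T/(\sqrt2\,\bar s)\big)^{1/2}+(\log n)^2 .
\end{equation}
If $\bar s\le\rho/\sqrt2$, this follows from $w(S)\le\sqrt T$. Otherwise $\sqrt2\kappa\ge(\rho/\rho_1)^2\bar s^2$, provided $\varepsilon$ is small in terms of $\rho_1$.

The function $tm_0/m_1$ is continuous, vanishes at $0$, and exceeds $t^2$ for $t>0$. So there is $t\in(0,\kappa)$ with $\kappa^2=tm_0/m_1$, that is, $s(t)^2=\sqrt2\kappa$. Put $y=(tm_1/m_2)^{1/2}$. Then $1+y^2=m_0/m_2$ and $y\kappa=t\sqrt{1+y^2}$. For $a\in S$,
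\[
g^\top a\le\sum_ia_i\big(g_i+y(z_i-\kappa)\big)\le Y:=\Big(\sum_i\big(g_i+y(z_i-\kappa)\big)_+^2\Big)^{1/2}.
\]
Each $g_i+y(z_i-\kappa)$ has the law of $\sqrt{1+y^2}\,(Z-t)$. Therefore, by \eqref{eq:rho},
\[
\E Y^2=T(1+y^2)m_2=Tm_0(t)\le\frac{\rho T}{\sqrt2\,s(t)}\le\frac{\rho_1T}{\sqrt2\,\bar s}.
\]
The function $z\mapsto\E[Y\mid z]$ is $y$-Lipschitz. Since $m_2(t)\ge(1+t)^{-2}m_0(t+\frac1{1+t})\ge c(1+t)^{-2}m_0(t)$, we have $y\le C(1+\kappa)\le C\sqrt{\log n}$. Gaussian concentration now proves \eqref{eq:width}.

\vspace{.2cm}\noindent
{\bf Step 4: Directions That the Drift Cannot Reach.} Let $d=\lfloor\rho_2T/(\sqrt2\bar s)\rfloor$. Then $d\ge n^{1/4-o(1)}$, and \eqref{eq:eig} gives $\nu_d\ge ce^{-\rho_2\lambda}\ge cn^{-1/2}$.

Let $q$ be a Gaussian density with any mean and with variance at least $1$. By integration by parts and Parseval's identity, its $k$th normalized Hermite coefficient in $L^2(p)$ satisfies
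\[
\frac{|\E q^{(k)}(Z)|}{\sqrt{k!}}\le\frac1{2\pi\sqrt{k!}}\int|\omega|^ke^{-\omega^2}d\omega=\frac{2^{-k/2}\,\E|Z|^k}{2\sqrt{\pi\,k!}}\le2^{-k/2}.
\]
So $q$ is within $n^{-2}$, in $L^2(p)$, of a polynomial of degree at most $K=\lceil6\log n\rceil$.

Within the span of the top $d$ eigenvectors of $A^*A$, let $\mathcal V$ be the subspace of all $v$ such that
\[
v\perp x^k\sqrt p\quad(0\le k\le K),\qquad A^*Av\perp A^*f .
\]
For $v\in\mathcal V$ we have $\langle Av,b\rangle=\langle v,\sqrt p\,(\phi_{\bar\sigma}*b)\rangle$. The function $\phi_{\bar\sigma}*b/\sqrt n$ is a mixture of densities like $q$, minus one such density. Hence $|\langle Av,b\rangle|\le2n^{-3/2}\|v\|$.

The deterministic space $\mathcal E=A^*A\mathcal V$ has dimension $d'\ge d-K-2$. A unit vector $u=A^*Av$ in $\mathcal E$ has $\|v\|\le1/\nu_d$ and $\|Av\|\le\nu_d^{-1/2}$. Pairing \eqref{eq:key} with $Av$ gives
\[
\Big|\sum_i\alpha_iW_i(u)\Big|\le\frac{2r}{\sqrt{\nu_d}}+\frac{2n^{-3/2}}{\nu_d}\le Ce^{-(\beta-\rho_2)\lambda/2}+\frac Cn .
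\]
Let $G=(W_i(u_l))_{l,i}$ for an orthonormal basis $(u_l)$ of $\mathcal E$. We have shown that $\|G\alpha\|=o(1)$.

\vspace{.2cm}\noindent
{\bf Step 5: The Contradiction.} Since $\mathcal E\perp A^*f$, the standard Gaussian matrix $G$ is independent of $z$. Apply (F3) conditionally on $z$, with $x=\log n$. By \eqref{eq:width} and $\rho_2>\rho_1$, w.o.p.
\[
\|G\alpha\|\ge\big(\sqrt{d'-1}-w(S)-\log n\big)\|\alpha\|\ge c\sqrt{T/\bar s}\,\|\alpha\| .
\]
Also $\|z\|\le2\sqrt T$ w.o.p. So $\sum_i\alpha_i=1$ and \eqref{eq:cone} give $\sqrt T\|\alpha\|\ge\max(1,\kappa/2)\ge c\sqrt{\bar s}$. Thus $\|G\alpha\|\ge c$, which contradicts Step 4. \qed

\subsection{Proof of Theorem \ref{th:long}(b)}
Let $u_i=\sqrt n\,(p_i-\phi_{(1-\sigma^2)^{1/2}})/\sqrt p$. Then $u_i\perp\sqrt p$ and $Au_i=\sqrt n(\phi_\sigma*p_i-p)$. Direct integration gives
\[
\int\frac{(p_i-p)^2}p\le C\delta_i^2,\qquad\int\frac{(\phi_{(1-\sigma^2)^{1/2}}-p)^2}p=(1-\sigma^4)^{-1/2}-1 .
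\]
Under (S), therefore, $\max_i\|u_i\|\le\kappa+o(1)$ with $\kappa=s_*^2/\sqrt2$. By \eqref{eq:ops} and (F2), $\max_i\|(A_i-A)W_i\|\le Cn^{-3/8}$ w.o.p. Lemma \ref{le:couple} then shows that w.o.p., for all $\alpha\in\Delta$,
\begin{equation}\label{eq:up}
\sqrt{nL(\alpha,\sigma)}\le\Big\|\sum_i\alpha_i(AW_i+Au_i)\Big\|+Cn^{-1/4}(\log n)^2 .
\end{equation}

Evaluate $m_0,m_1,m_2$ at $t=t_*$, and fix $\vartheta>0$ with
\begin{equation}\label{eq:cap}
\vartheta m_2+\kappa^2m_1^2<m_0^2 .
\end{equation}
Since $\kappa^2=tm_0/m_1$, this says exactly that $\vartheta<m_0(t_*)$. Let $d=\lfloor\vartheta T\rfloor$, and let $e_1,\dots,e_d$ be the top orthonormal eigenvectors of $A^*A$. Define
\[
G_{li}=W_i(e_l),\qquad U_{li}=\langle u_i,e_l\rangle,\qquad S=\{a\in\Delta:T\|a\|^2\le2m_2/m_1^2\}.
\]

On the right side of (F4), take $a\in\Delta$ with $a_i$ proportional to $(g_i-t)_+$. We have $\E Z(Z-t)_+=m_0$ and $\|Ua\|\le\kappa+o(1)$. Given $g$, the cross term $\|a\|h^\top Ua$ is centered normal with variance $O(\|a\|^2)$. By Bernstein's inequality, the following relations hold up to any fixed tolerance, except with probability $O(e^{-cT})$:
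\[
T\|a\|^2=\frac{m_2}{m_1^2},\qquad g^\top a=\frac{m_0}{m_1},\qquad\big\|\|a\|h+Ua\big\|^2\le\frac{\vartheta m_2}{m_1^2}+\kappa^2 .
\]
By \eqref{eq:cap} and (F4), w.o.p.\ there is $\alpha\in S$ with $(G+U)\alpha=0$. Choose the solution of least norm, which is a function of $G$.

For this $\alpha$, the top $d$ singular components of the sum in \eqref{eq:up} vanish. The remaining components of the $W_i$ are independent of $G$. So by \eqref{eq:eig} and $T\sigma\to\infty$,
\[
\E\Big[\Big\|\sum_i\alpha_i(AW_i+Au_i)\Big\|^2\,\Big|\,G\Big]\le\nu_{d+1}\max_i\|u_i\|^2+\|\alpha\|^2\sum_{k>d}\nu_k\le Ce^{-\theta d}.
\]
On the exceptional events we use $R(\sigma)\le C/\sigma$. Altogether,
\[
n\E R(\sigma)\le Ce^{-(\sqrt2s_*\vartheta-o(1))\lambda}+n^{-1/2+o(1)}.
\]
The last term is $o(e^{-\rho\lambda})$, because $\rho\lambda\le\frac13\log n$. Letting $\vartheta\uparrow m_0(t_*)$ gives the exponent $\rho$.

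If only $\max_i\delta_i=O(n^{-1/2})$, then $\max_i\|u_i\|\le\kappa$ for some constant $\kappa$. Take $t=\kappa$. Then $m_0>\kappa m_1$, so \eqref{eq:cap} holds for small $\vartheta>0$, and the rest of the proof is unchanged. \qed

\subsection{Proof of Corollary \ref{cor}}
(a) Put $c_0=(1/4-\rho\tau)/3>0$. If $T\le n^{1/4-c_0}$, Theorem \ref{th:short}(b) and \eqref{eq:bias} give $N\E R\ge cN^{1/5}$. Otherwise, add independent batches from $p$ until the window has length $\lfloor\tau n^{1/4}\log n\rfloor$. This can only decrease $R$. Theorem \ref{th:long}(a) then gives $n\E R\ge\frac12n^{-\rho\tau-c_0}$ for the original window, and hence $N\E R\ge\frac12n^{c_0}$.

(b) Let $\sigma\sim s_*n^{-1/4}$ be deterministic. If $\rho\lambda\le\frac13\log n$, Theorem \ref{th:long}(b) gives $N\E R(\sigma)\le n^{1/4-\rho\tau+o(1)}\to0$. Otherwise, use only the last $\lfloor n^{1/4}\log n/(3\rho)\rfloor$ batches to get $N\E R(\sigma)\le n^{3/10-1/3+o(1)}\to0$.

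Because of the rounding, $\hat\sigma$ w.o.p.\ takes one of two such deterministic values. On the exceptional event, use $R(\hat\sigma)\le C(1+n^{1/4}/\hat\gamma)$, the bound $\E\hat\gamma^{-2}\le C$, and Cauchy--Schwarz. Hence $\E R(\hat\sigma)=o(1/N)$.

Let $\mathcal P$ be the metric projection onto the convex set $\{\hat h_{\alpha,\hat\sigma}:\alpha\in\Delta\}$. It is nonexpansive and $\hat h=\mathcal P\tilde p$, so
\[
\|\hat h-p\|\le\|\mathcal P\tilde p-\mathcal Pp\|+\|\mathcal Pp-p\|\le\|\tilde p-p\|+R(\hat\sigma)^{1/2}.
\]
Minkowski's inequality gives the first claim. In the static case, the maximum likelihood estimates of $\mu$ and $\gamma$ are independent, with asymptotic variances $1/N$ and $1/(2N)$. The standard delta method expansion gives
\[
N\cdot MISE(\tilde p)\to\|p'\|^2+\tfrac12\|p''\|^2=\frac1{4\sqrt\pi}+\frac3{16\sqrt\pi}=\frac7{16\sqrt\pi},
\]
which proves the second claim. \qed

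\end{document}
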